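# Learners and Lectures as Intervals: A Short Proof of the Class Teaching Dimension Formulas

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhu, Liu and Lopes determined how many training items are needed to teach a whole class of conjugate Bayesian learners, or of ridge regression learners, from one training set. We derive both formulas from a single identity. It turns every learner and every training set into an interval, so that teaching succeeds exactly when the two intervals meet. The class teaching dimension then measures the gap that the teacher's interval must bridge. The argument uses no convexity analysis and solves no minimax problem, and it covers a larger family of learners. Cutting the teacher's interval into pieces also gives complete proofs of the two results on optimal class partitions. One of these needs a correction, which we supply.

&nbsp;

The teaching dimension (TD) counts the training items that a well-informed teacher needs to convey a target to a learner [Goldman and Kearns, 1995; Shinohara and Miyano, 1991]. Teaching sets have been constructed for single Bayesian learners [Zhu, 2013] and single linear learners [Liu *et al.*, 2016]. Zhu, Liu and Lopes [2017], cited below as ZLL, asked what happens when different learners must share the training set. Their main result is an exact answer for two kinds of class (their Theorems 1 and 2). They apply it to dividing a class into sections (their Theorems 3 and 4).

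Later work treats classes of gradient descent learners [Yeo *et al.*, 2019] and inverse reinforcement learners [Lopes and Melo, 2019]; see also the survey [Zhu *et al.*, 2018]. We know of no other proof of the ZLL formulas, so the original proofs are our point of comparison.

We prove Theorems 1 and 2 together, in full generality and with an explicit optimal training set. The whole argument is Lemma 1, Proposition 1 and two substitutions. We then treat partitions by the same method. Our theorems are numbered as in ZLL, and no result of that paper is used.

## 1 Limitation of the Existing Proofs

Fix a target $\theta^*\in\mathbb R$ and a tolerance $\epsilon>0$, and write $\delta=\sqrt\epsilon$. A *lecture* $D$ is a finite list of training items. It may be empty or contain repeats. A *student* $A$ turns it into an estimate $A(D)\in\mathbb R$. A *class* $\mathbb A$ is a nonempty, possibly infinite, set of students. The following notions are those of ZLL, with squared error as the measure of failure.

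**Definition 1 (Class and Partition TD)** *A lecture $D$ teaches $A$ if $(A(D)-\theta^*)^2\le\epsilon$. The class teaching dimension $TD_{\mathbb A,\epsilon}(\theta^*)$ is the least size of a lecture that teaches every $A\in\mathbb A$, or $\infty$ if there is none. The partition teaching dimension is*

$$TD_{\pi^*,\epsilon}(\theta^*)=\min_\pi\sum_{\mathbb S\in\pi}TD_{\mathbb S,\epsilon}(\theta^*),$$

*where $\pi$ ranges over the partitions of $\mathbb A$ into sections $\mathbb S$.*

ZLL compute the class TD by a nested optimization, carried out once for each kind of learner. They locate the worst student by convexity or quasiconvexity, minimize a maximum of two quadratics, substitute the minimizer, and optimize the remaining variables. Their partition results need further facts about the shape of an optimal partition. Four supporting lemmas are stated without proof, and the proof of Theorem 4 is a sketch.

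These steps find the best attainable worst-case error. Definition 1 only asks whether each error is within the tolerance. After clearing a denominator, that question is linear.

## 2 One Student and One Lecture as Two Intervals

Consider lectures $D=((x_1,y_1),\dots,(x_n,y_n))$ with $|x_i|\le1$ and $y_i\in\mathbb R$. A student with *prior guess* $m\in\mathbb R$ and *weight* $w>0$ estimates

$$A(D)=\frac{wm+p}{w+s},\qquad\text{where } s=\sum_i x_i^2,\quad p=\sum_i x_iy_i. \tag{1}$$

This is the familiar weighted-average form of a conjugate posterior mean [Diaconis and Ylvisaker, 1979]. Working with sufficient statistics and then converting them into items follows [Zhu, 2013] and ZLL.

Write $[c\pm r]$ for $[c-r,c+r]$. Assign to the student and the lecture the intervals

$$I_A=[\,w(\theta^*-m)\pm w\delta\,],\qquad J_D=[\,(p-s\theta^*)\pm s\delta\,].$$

**Lemma 1**

1. *$D$ teaches $A$ if and only if $J_D$ meets $I_A$.*
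2. *If $D$ has $n$ items, $J_D$ has length at most $2\delta n$. The empty lecture has $J_D=\{0\}$.*
3. *For $n\ge1$ and $c\in\mathbb R$, the lecture made of $n$ copies of $(1,\theta^*+c/n)$ has $J_D=[c\pm n\delta]$.*

**Proof:** By (1),

$$A(D)-\theta^*=\frac{(p-s\theta^*)-w(\theta^*-m)}{s+w}. \tag{2}$$

The numerator is the difference between the centers of $J_D$ and $I_A$. So $|A(D)-\theta^*|\le\delta$ says that the centers are within $s\delta+w\delta$ of each other. This is the sum of the radii, which proves part 1. Part 2 holds because $0\le s\le n$, and $p=s=0$ for the empty lecture. In part 3, $s=n$ and $p=n\theta^*+c$. ■

### 2.1 Case Study 1: The Bayesian Student

This student has prior $N(\mu_0,\sigma_0^2)$ on the mean of a Gaussian with known variance $\sigma^2$. The target is written $\mu^*$. After real observations $y_1,\dots,y_n$, the estimate is the posterior mean

$$\frac{\sigma^2\mu_0+\sigma_0^2\sum_i y_i}{\sigma^2+\sigma_0^2n}.$$

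This is (1) with $m=\mu_0$, $w=\sigma^2/\sigma_0^2$ and every $x_i=1$. All lectures that we construct have $x_i=1$, so our arguments hold unchanged under this restriction.

### 2.2 Case Study 2: The Ridge Student

This student minimizes $\frac12\sum_i(\theta x_i-y_i)^2+\frac\lambda2\theta^2$ over $\theta\in\mathbb R$, where $\lambda>0$ and, as in ZLL, $|x_i|\le1$. The minimizer is $p/(\lambda+s)$. This is (1) with $m=0$ and $w=\lambda$.

## 3 Teaching a Class by Bridging a Gap

For a class $\mathbb A$ of students of the form (1), let

$$\alpha=\sup_{A\in\mathbb A}\min I_A,\qquad \beta=\inf_{A\in\mathbb A}\max I_A .$$

We call $\alpha-\beta$ the *gap*; it may be negative. Comparing these two extreme endpoints is the standard proof of Helly's theorem on the line (see [Danzer *et al.*, 1963] for background), and we use the same device.

**Proposition 1** *If every $I_A$ contains $0$, the class TD is $0$. Otherwise it is*

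$$n^*=\left\lceil\max\left\{\frac{\alpha-\beta}{2\delta},\,1\right\}\right\rceil ,$$

*and when this is finite, $n^*$ copies of $\left(1,\ \theta^*+\frac{\alpha+\beta}{2n^*}\right)$ form an optimal lecture.*

**Proof:** By Lemma 1, the empty lecture teaches the class exactly when every $I_A$ contains $0$. Now let $n\ge1$. An interval $[u,v]$ meets every $I_A$ if and only if $u\le\beta$ and $v\ge\alpha$. A successful lecture with $n$ items therefore requires $2\delta n\ge\alpha-\beta$. Conversely, if $2\delta n\ge\alpha-\beta$, then $[\frac{\alpha+\beta}2\pm n\delta]$ satisfies both endpoint conditions, and part 3 of Lemma 1 realizes it with $n$ items. ■

It remains to read off $\alpha$ and $\beta$ in the two case studies. In both, an unbounded class has infinite gap in the nontrivial case, and the second line of the formula is then understood as $\infty$.

### 3.1 The Gap in Case Study 1

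Let the students share $\sigma^2$ and $\sigma_0^2$. Identify $\mathbb A$ with the set of their prior means, and put $\mu_0^L=\inf\mathbb A$ and $\mu_0^U=\sup\mathbb A$.

**Theorem 1 (ZLL)** *For any such class,*

$$TD_{\mathbb A,\epsilon}(\mu^*)=\begin{cases}0,&\text{if }\sup_{\mu_0\in\mathbb A}(\mu_0-\mu^*)^2\le\epsilon,\\[4pt] \left\lceil\max\left\{\left(\dfrac{\mu_0^U-\mu_0^L}{2\sqrt\epsilon}-1\right)\dfrac{\sigma^2}{\sigma_0^2},\,1\right\}\right\rceil,&\text{otherwise.}\end{cases}$$

**Proof:** The interval $[w(\mu^*-\mu_0)\pm w\delta]$ contains $0$ exactly when $|\mu_0-\mu^*|\le\delta$. Apply Proposition 1 with $\alpha=w(\mu^*-\mu_0^L-\delta)$ and $\beta=w(\mu^*-\mu_0^U+\delta)$. The gap is $w(\mu_0^U-\mu_0^L-2\delta)$. ■

### 3.2 The Gap in Case Study 2

Identify the class with its set $\Lambda\subseteq(0,\infty)$ of regularization weights, and put $\lambda^L=\inf\Lambda$ and $\lambda^U=\sup\Lambda$.

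**Theorem 2 (ZLL)** *For any such class,*

$$TD_{\Lambda,\epsilon}(\theta^*)=\begin{cases}0,&\text{if }|\theta^*|^2\le\epsilon,\\[4pt] \left\lceil\max\left\{\dfrac{\lambda^U-\lambda^L}{2\sqrt\epsilon}|\theta^*|-\dfrac{\lambda^L+\lambda^U}{2},\,1\right\}\right\rceil,&\text{otherwise.}\end{cases}$$

**Proof:** The interval $[\lambda\theta^*\pm\lambda\delta]$ contains $0$ exactly when $|\theta^*|\le\delta$. Otherwise we may assume $\theta^*>\delta$, since negating all labels negates all estimates. Apply Proposition 1 with $\alpha=\lambda^U(\theta^*-\delta)$ and $\beta=\lambda^L(\theta^*+\delta)$. The gap is $(\lambda^U-\lambda^L)\theta^*-(\lambda^L+\lambda^U)\delta$. ■

This completes the proof of the main result.

## 4 Partitioning a Class by Cutting the Lecture

ZLL observed that in their case studies no section needs more than one item. Lemma 1 gives the reason: an interval of length $2\delta n$ is a union of $n$ intervals of length $2\delta$.

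**Definition 2** *A student is ready if the empty lecture teaches it. A window is the set of students taught by a single item $(1,y)$.*

**Proposition 2** *For any class of students of the form (1), the partition TD is the least number of windows that cover all students who are not ready.*

**Proof:** Suppose a section is taught by a lecture $D$ with $n\ge1$ items. Cover $J_D$ by $n$ closed intervals of length $2\delta$. Each belongs to a single item $(1,y)$ by Lemma 1, and any $I_A$ that meets $J_D$ meets one of them. So $n$ windows cover the section. Sections of cost $0$ contain only ready students. Hence a partition of total cost $N$ gives a cover by at most $N$ windows.

Conversely, take a cover by $N$ windows. Put the ready students in one section, group the others by the first window containing them, and discard empty groups. This partition costs at most $N$. ■

We count windows by length:

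> $(\ast)$ An interval of length $L>0$, with or without its endpoints, needs exactly $\lceil L/h\rceil$ closed intervals of length $h$ to cover it.

Indeed, $k$ such intervals cover length at most $kh$, and laying them end to end attains this.

Like ZLL, we now take the class to be a bounded closed interval. We assume that its endpoints differ, since a lone student costs $0$ if ready and $1$ otherwise.

### 4.1 The Windows in Case Study 1

Let $\mathbb A=[\mu_0^L,\mu_0^U]$, and set

$$L=\mu_0^U-\mu_0^L,\qquad h=2\sqrt\epsilon\left(\frac{\sigma_0^2}{\sigma^2}+1\right).$$

Theorem 3 of ZLL asserts that the partition TD is $\lceil L/h\rceil$ whenever some student is not ready. This overlooks the possibility of giving the ready students a free section.

**Example 1** *Let $\sigma=\sigma_0=\epsilon=1$, $\mu^*=0$ and $\mathbb A=[-1,5]$, so that $\lceil L/h\rceil=\lceil6/4\rceil=2$. The section $[-1,1]$ needs no items. The section $(1,5]$ is taught by the single observation $-3$, which gives estimates $(\mu_0-3)/2\in(-1,1]$. The total cost is $1$.*

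The students who are not ready form the sets $B_-=\mathbb A\cap(-\infty,\mu^*-\delta)$ and $B_+=\mathbb A\cap(\mu^*+\delta,\infty)$. Each is empty or an interval of positive length. Let $L_-$ and $L_+$ be their lengths.

**Theorem 3 (ZLL, corrected)** *For $\mu_0^L<\mu_0^U$,*

$$TD_{\pi^*,\epsilon}(\mu^*)=\min\left\{\left\lceil\frac Lh\right\rceil,\ \left\lceil\frac{L_-}h\right\rceil+\left\lceil\frac{L_+}h\right\rceil\right\}. \tag{3}$$

*The minimum is attained by cutting either $\mathbb A$, or each of $B_-$ and $B_+$, into consecutive one-item sections of length $h$, the last possibly shorter. In the second case any ready students form a free section.*

**Proof:** The observation $y$ teaches $\mu_0$ exactly when

$$|w\mu_0+y-(w+1)\mu^*|\le(w+1)\delta.$$

As $y$ varies, the windows are therefore all closed intervals of length $2\delta(1+1/w)=h$. By $(\ast)$, the two constructions give the two upper bounds in (3).

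For the lower bound, by Proposition 2, consider any cover of $B_-\cup B_+$ by windows. If some window meets both sets, it contains everything between them. Then all of $\mathbb A$ is covered, which takes at least $\lceil L/h\rceil$ windows. Otherwise $B_-$ and $B_+$ use separate windows, at least $\lceil L_-/h\rceil+\lceil L_+/h\rceil$ in total. ■

If no student is ready, (3) equals the published value $\lceil L/h\rceil$. In general that value is too large by at most one, because $L\le L_-+L_++2\delta$ and $2\delta<h$.

The published value is also correct under the added rule that every section must receive at least one item. The proof of Proposition 2, with no free section, then identifies the optimal cost with the least number of windows covering all of $\mathbb A$. By $(\ast)$ this is $\lceil L/h\rceil$.

### 4.2 The Windows in Case Study 2

Here the windows have equal length on the scale $\log(1+\lambda)$. The shift from $\lambda$ to $1+\lambda$ appears in ZLL, who use it to solve a recurrence.

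**Theorem 4 (ZLL)** *Let $\Lambda=[\lambda^L,\lambda^U]$ with $0<\lambda^L<\lambda^U$. Suppose $|\theta^*|>\sqrt\epsilon$, and put $a=2(|\theta^*|/\sqrt\epsilon-1)^{-1}$. Then*

$$TD_{\pi^*,\epsilon}(\theta^*)=\left\lceil\log_{1+a}\frac{\lambda^U+1}{\lambda^L+1}\right\rceil .$$

*Cutting $\Lambda$ at those points $(1+a)^j(\lambda^L+1)-1$, $j=1,2,\dots$, that lie below $\lambda^U$ gives an optimal partition into one-item sections.*

**Proof:** As before, assume $\theta^*>\delta$. The item $(1,y)$ produces the estimate $y/(1+\lambda)$. It teaches nobody if $y\le0$. If $y>0$, it teaches $\lambda$ exactly when

$$\log\frac{y}{\theta^*+\delta}\le\log(1+\lambda)\le\log\frac{y}{\theta^*-\delta}.$$

On the scale $\log(1+\lambda)$, this is a freely placed closed interval of length $\log\frac{\theta^*+\delta}{\theta^*-\delta}=\log(1+a)$. On the same scale the class has length $\log\frac{\lambda^U+1}{\lambda^L+1}$. No student is ready, so Proposition 2 and $(\ast)$ give the formula. Laying windows end to end gives the cut points. ■

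### 4.3 A Numerical Illustration

Take $\theta^*=1$, $\epsilon=0.01$ and $\Lambda=[0.1,10]$, the range simulated by ZLL. The extreme students have intervals $[0.09,0.11]$ and $[9,11]$. The gap is $8.89$, and each item bridges at most $0.2$ of it. Proposition 1 prescribes $45$ copies of $(1,y)$ with $y=1+9.11/90\approx1.101$. With sections, the cost falls to $\lceil\log_{11/9}10\rceil=12$. All three numbers agree with their simulation.

## 5 Discussions

The simplification comes from identity (2), which separates the student from the lecture. Once each is an interval, the two nested optimizations of ZLL become one comparison of endpoints. Their lemmas on a maximum of quadratics and on quasiconvexity are no longer needed. Their structural lemmas on partitions, and the splitting step asserted in their sketch of Theorem 4, are replaced by cutting an interval into equal parts.

The shorter proof also gives more. Propositions 1 and 2 allow $m$ and $w$ to vary together, so they apply to Bayesian students who differ in both prior mean and prior variance. Like the original theorems, they concern a scalar target and unrestricted labels. We make no claim for higher dimensions or bounded labels.
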